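# Uniqueness and Stability of Equilibrium in Sequential First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of identical units to unit-demand bidders in a sequence of first-price auctions, where each winner and price is announced. The symmetric equilibrium of Milgrom and Weber is the standard prediction for this game, but its derivation presupposes symmetric and increasing strategies. We prove that with independent, identically distributed values and any number of bidders and stages, every Nash equilibrium produces the Milgrom–Weber bids. Strategies may be mixed, asymmetric, and non-monotone. When there is one more bidder than there are units, we also allow every bidder to have a different prior. An equilibrium then exists, its bids are unique, and they solve a recursive system of differential equations, which we integrate explicitly for uniform priors. Both results are stable: every strategy profile with a sufficiently small utility loss, on a continuous or finely discretized bid space, produces nearly the equilibrium bids with high probability.

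*Key words:* sequential auctions, Nash equilibrium, uniqueness, approximate equilibrium

## 1. Introduction

Many goods are sold one unit at a time, with each unit going to the highest bidder at the price she offers. The standard model of such sales is due to Weber (1983) and Milgrom and Weber (2000). With independent and identically distributed private values, it has an equilibrium in which the bidders win in the order of their values, expected revenue is that of a Vickrey (1961) auction, and prices form a martingale. Falling prices in the field are called an anomaly because they contradict this prediction (Ashenfelter 1989, McAfee and Vincent 1993).

The prediction assumes that all bidders use the same increasing bid function. Pieroth, Kohring, and Bichler (2023) tested this assumption with reinforcement learning. In sequential second-price auctions, their agents settled on an asymmetric profile. In sequential first-price auctions, they arrived at the symmetric equilibrium. These experiments raise three questions. Does the first-price auction have other equilibria that the learners missed? Does a small utility loss, which is what an equilibrium solver certifies, say anything about the bids? And what is the equilibrium when the bidders differ?

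Two obstacles separate these questions from their single-stage counterparts. First, incentives are weak. In the Milgrom–Weber equilibrium, a bidder loses nothing by bidding too low in any stage but the last, because she sees the price and can outbid her remaining rivals afterwards. Second, asymmetric play in one stage leaves an asymmetric multi-stage auction for the next. Ruling out such play requires control over continuation games whose equilibria are unknown.

### 1.1. Contributions

Our first contribution is a uniqueness theorem for the standard model. For $N$ bidders, $T<N$ units, and any atomless common prior with support $[0,\bar v]$, all Nash equilibria produce the same bids almost surely. We impose no refinement and no regularity on strategies. The proof bounds the utilities in every asymmetric continuation game by two Vickrey benchmarks, without solving that game.

Our second contribution concerns bidders with different priors. For $N=T+1$, the design used in the sequential sales experiments of Pieroth et al., we prove existence and uniqueness for any number of stages and characterize the equilibrium. For uniform priors we obtain a closed form.

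Our third contribution is stability. In both settings, the bids of any $\varepsilon$-Nash equilibrium converge to the equilibrium bids as $\varepsilon$ and the mesh of the bid space vanish. Any algorithm that drives the utility loss to zero therefore recovers the same prediction.

## 2. Related Work

We discuss uniqueness in single-stage auctions, the theory of sequential auctions, and equilibrium computation.

### 2.1. Uniqueness in single-stage auctions

Maskin and Riley (2003) and Lebrun (2006) prove uniqueness for first-price auctions by comparing solutions of differential equations. Chawla and Hartline (2013) exclude asymmetric equilibria in a class of symmetric single-stage auctions by comparing utilities where bid functions cross. Appendices B and C build on the latter and the former idea, respectively. Obtaining a monotone equilibrium as a limit of finite games follows Athey (2001).

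### 2.2. Sequential auctions

Milgrom and Weber (2000) and Krishna (2009) work with symmetric increasing strategies. Lebrun (2024) shows that the symmetric sequential second-price auction has further equilibria, including inefficient ones with falling expected prices. Syrgkanis and Tardos (2012) solve a two-stage first-price example in which the announced price truncates a bidder's prior.

The closest result we know is by Ahn, Erol, and Yenmez (2026). They study two first-price auctions, one of which is reserved for a subgroup of the bidders. For a common prior they prove uniqueness among equilibria that are pure, symmetric within groups, strictly increasing, and smooth. We know of no earlier uniqueness theorem for the Milgrom–Weber auction with unrestricted strategies, and of no existence theorem for heterogeneous priors and arbitrarily many stages.

### 2.3. Computing and verifying equilibrium

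Pieroth et al. (2023) and Thoma, Bosshard, and Seuken (2023) compute strategies for sequential auctions and estimate or bound their utility loss. Our theorem concerns what such a bound implies. This does not follow from exact uniqueness by a general compactness argument. Auction payoffs are discontinuous, and in continuous multi-stage games a limit of approximate equilibrium outcomes need not be generated by any strategy profile (Myerson and Reny 2020).

## 3. The model

### 3.1. Sequential First-Price Auctions

There are $N$ bidders and $T<N$ identical units. Bidder $i$ privately observes a quantile $r_i$ and values one unit at $v_i(r_i)$. Quantiles are independent and uniform on $[0,1]$.

**Assumption 3.1.** Each $v_i:[0,1]\to[0,1]$ is continuous and strictly increasing, with $v_i(0)=0$.

Bids come from a closed set $A\subseteq[0,1]$ that contains $0$. Its *mesh* is the largest distance from a point of $[0,1]$ to $A$. In each of $T$ stages, the remaining bidders submit sealed bids. The highest bid wins, and ties are broken by a fixed priority order. The winner pays her bid $p$, receives utility $v_i(r_i)-p$, and leaves. Her identity and $p$ are announced, while losing bids stay private. A bidder who never wins receives zero.

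We denote this game by $\Gamma(A)$ and set $\Gamma=\Gamma([0,1])$. A strategy is a Borel map from the quantile, a private random seed, and the public history to $A$.

**Definition 3.1 ($\varepsilon$-Nash equilibrium).** A bidder's *utility loss* is the supremum of her ex-ante gains from changing her strategy. A profile is an *$\varepsilon$-Nash equilibrium* if all utility losses are at most $\varepsilon$.

### 3.2. States and Inverse Bid Functions

A *state* $(S,q)$ consists of the set $S$ of remaining bidders and *caps* $q\in(0,1]^S$. It describes the auction in which $r_j$ is uniform on $(0,q_j)$. We write $n=|S|$, and $k=n-(N-T)$ for the number of units left. A state is *diagonal* if all caps are equal. We treat two cases:

- **(S)** Symmetric priors: $v_1=\dots=v_N=v$. The *admissible* states are the diagonal ones.
- **(O)** One more bidder than units: $N=T+1$. All states are admissible.

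We define a top bid $B_S(q)$ for admissible states recursively. For $k=0$, set $B_S(q)=v_i(q_i)$, which does not depend on $i\in S$.

**Definition 3.2 (Solution).** Let $k\ge1$. A *solution* at $(S,q)$ is a number $B>0$ and a $C^1$ curve of admissible caps $\varphi:(0,B]\to(0,1]^S$ with $\varphi(B)=q$, $\min_j\varphi_j(0+)=0$, and

$$\frac{\varphi_j'(p)}{\varphi_j(p)}=\frac{1}{(n-1)\big(B_{S-j}(\varphi_{-j}(p))-p\big)}>0\qquad\text{for all } j\in S. \tag{1}$$

We then set $B_S(q)=B$.

Let $\beta_j(\cdot\,;q)$ be the inverse of $\varphi_j$, extended by $0$ below its range and by $B$ above it. In the profile $\sigma^*$, all caps start at one and bidder $j$ bids $\beta_j(r_j;q)$. After $j$ wins at a price $p>0$, the caps become $\varphi_{-j}(\min\{p,B\})$. After a price of zero, they become $q_{-j}$.

## 4. Uniqueness and Stability

**Theorem 4.1.** *Let Assumption 3.1 and either (S) or (O) hold.*

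*(a) Every admissible state with $k\ge1$ has exactly one solution, and $\sigma^*$ is a Nash equilibrium of $\Gamma$.*

*(b) For every $\delta>0$ there is an $\varepsilon>0$ with the following property. Let $A$ have mesh at most $\varepsilon$, and let $\sigma$ be an $\varepsilon$-Nash equilibrium of $\Gamma(A)$. Play $\sigma$ and $\sigma^*$ at the same values. With probability at least $1-\delta$, every stage has the same winner and all corresponding bids differ by at most $\delta$.*

*(c) Every Nash equilibrium of $\Gamma$ almost surely produces the same bids, winners, and prices as $\sigma^*$.*

In case (S), part (a) is the result of Milgrom and Weber. We outline the proof here and give it in Appendices A–D.

First, any strategy can be sorted so that higher values submit the higher bids. This weakly benefits the bidder and is invisible to her rivals. Every posterior then becomes a truncated prior, and limits of approximate equilibria obey a system of differential inequalities (Appendix A).

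For symmetric priors, we bound the utility of each bidder's highest type at every state. It is at least the Vickrey utility of the highest type of the bidder with the lowest cap. It is at most that of the bidder with the highest cap. The bounds coincide at diagonal states, and attaining the upper one forces symmetric bidding (Appendix B).

For $N=T+1$, we show that the incentive conditions of all bidders bind at every price, which gives (1). A comparison argument then shows that (1) has only one solution (Appendix C). Finally, we undo the sorting (Appendix D).

## 5. Applications

### 5.1. Standard setting

In case (S), a bidder with value $x$ bids in stage $t$ the expected $(T-t+1)$-th highest of $N-t$ values drawn below $x$. For the uniform prior this is $\frac{N-T}{N-t+1}x$. By Theorem 4.1, efficiency, revenue equivalence, and the martingale property of prices hold in every equilibrium. Equilibrium selection therefore cannot explain falling prices in this format.

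The theorem also covers small asymmetries for any $N>T$. If $|v_i-v|\le\eta$ for all $i$, an $\varepsilon$-Nash equilibrium is an $(\varepsilon+2\eta)$-Nash equilibrium of the symmetric game, so part (b) applies.

### 5.2. Asymmetries

**Proposition 5.1.** *Let $N=T+1$ and let bidder $j$'s value be uniform on $[0,\bar v_j]$. At a state with highest values $x_j=\bar v_jq_j$, the top bid is $B=(\sum_j1/x_j)^{-1}$. Bidder $j$ bids $p$ when her value is*

$$\xi_j(p)=\frac{np}{1+(nB/x_j-1)\,(p/B)^{n/(n-1)}}.$$

*Proof.* The formula for $B$ holds for $n=1$. For $n\ge2$, the $\xi_j$ are positive, with $\xi_j(B)=x_j$, $\xi_j(0+)=0$, and $\sum_j1/\xi_j(p)=1/p$. By induction, $B_{S-j}-p=p^2/(\xi_j-p)>0$. So (1) reads $\xi_j'/\xi_j=(\xi_j-p)/((n-1)p^2)$, which differentiation confirms. ∎

For $n=2$ this is the single-stage formula of Griesmer, Levitan, and Shubik (1967).

### 5.3. Risk aversion

Theorem 4.1 extends to bidders with a common constant absolute risk aversion $\rho>0$. Let $\zeta(z)=(e^{\rho z}-1)/(e^\rho-1)$. A winner's utility $(1-e^{-\rho(x-p)})/\rho$ is a constant multiple of $e^{-\rho x}(\zeta(x)-\zeta(p))$. The factor $e^{-\rho x}$ depends only on her own value and lies in $[e^{-\rho},1]$. Up to a bounded factor in the utility losses, the game is thus the risk-neutral one with values $\zeta\circ v_i$ and bids $\zeta(A)$.

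### 5.4. The second-price rule

The payment rule matters. Take three bidders with uniform values on $[0,1]$ and two second-price stages, with truthful bids in the last. In the first stage, bidder 3 bids zero. Bidders 1 and 2 bid $\chi(x)=x-x^2/2$, the expected minimum of $x$ and a uniform value.

Against bidder 2's value $y$, bidder 1 receives $x-\chi(y)$ by winning now and $x-\chi(x)$ by waiting, so her bid is optimal. If $y$ is the higher rival value, bidder 3 receives $x-\chi(y)\le x-y/2$ by winning now and at least $x-y/2$ by waiting.

The profile is therefore an asymmetric equilibrium. It is efficient and gives each bidder expected utility $1/4$. Two bidders bid above the symmetric bid $x/2$ and one bids below it, which is the pattern Pieroth et al. report for their learned profile.

## 6. Conclusions

The sequential first-price auction makes a single prediction with symmetric priors, and with heterogeneous priors when $N=T+1$. In these settings a small utility loss implies that the computed bids are close to the equilibrium bids.

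The theorem has limits. It gives no rate in part (b), and it does not show that a particular learning algorithm reduces the utility loss. The proof uses independent private values, priority tie-breaking, and the announcement of winners and prices. Existence and uniqueness for heterogeneous priors with $N>T+1$ remain open.

## Appendix A. Limits of Approximate Equilibria

This appendix uses only Assumption 3.1.

### A.1. Preliminaries

Let $\mu$ be the prior measure on a bidder's pairs of quantile and seed. For a public history $h$ in which $i$ has not won, let $E_i(h)$ be the set of pairs whose bids lose against every announcement in $h$. Set $q_i(h)=\mu(E_i(h))$. Let $Q_i(a\mid h)$ be the measure of the pairs in $E_i(h)$ that bid at most $a$ at $h$.

An announcement reveals the largest of several independent bids. By induction, the remaining bidders' pairs are therefore independent given $h$, with laws $\mu(\cdot\mid E_i(h))$. Hence a strategy affects the law of the history and the rivals' payoffs, including their payoffs from deviations, only through $Q_i$.

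Against fixed rivals, a bidder faces a finite-horizon Borel decision problem with bounded payoffs. Its value function is universally measurable, satisfies Bellman's equation, and can be attained up to any positive error by a measurable policy (Bertsekas and Shreve 1978, Chapter 8).

The *cost* $C_i(x)$ of a value $x\in[0,1]$ is $x$ minus its optimal expected utility. It is the infimum, over bidding plans, of the expected payment plus $x$ times the probability of never winning. So $C_i$ is nondecreasing and 1-Lipschitz, with $0\le C_i(x)\le x$.

### A.2. Sorting

In the *sorted version* of a strategy, a quantile $r\in(0,q_i(h))$ bids $\min\{a:Q_i(a\mid h)\ge r\}$ at $h$, and other quantiles bid zero. We measure the original strategy's disorder by

$$d_i(h)=\mu\big(E_i(h)\cap\{r_i>q_i(h)\}\big),$$

with $d_i(h)=0$ once $i$ has won.

**Lemma A.1.** *Sorting all strategies of an $\varepsilon$-Nash equilibrium gives an $\varepsilon$-Nash equilibrium with the same law of the history. As $\varepsilon\to0$, the value of $d_i$ at the terminal history tends to zero in probability.*

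*Proof.* By induction on $h$, sorting replaces $E_i(h)$ by $\{r_i<q_i(h)\}$, up to a null set, and preserves $Q_i$. So it preserves the law of the history, expected payments, and all payoffs of the rivals.

Bidder $i$'s payoff is $\mathbb E v_i$ minus her expected payment minus $\mathbb E[v_i;\ i\text{ never wins}]$. At a terminal history where she has not won, sorting lowers her conditional mean value by at least $\int_{q_i}^{q_i+d_i}(v_i(r)-v_i(q_i))\,dr$. This is nonnegative, and it is bounded away from zero when $d_i$ is. Its expectation is at most $\varepsilon$, because sorting is a feasible deviation. ∎

A *configuration* is a state, a bid set, and a sorted profile for that auction. Its *error* is the mesh plus the sum of the utility losses. Bidder $i$'s *top cost* is $C_i(v_i(q_i))$.

The first announcement almost surely leads to another configuration. Its expected error is at most the current error, since a bidder may keep her first bid and improve only later. Every state has configurations with arbitrarily small error: discretize bids and values, take a Nash equilibrium of the finite game, and sort it.

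Let $\underline C_i(S,q)$ and $\overline C_i(S,q)$ be the lower and upper limits of the top cost as the caps tend to $q$ and the error tends to zero. They are lower and upper semicontinuous, respectively. For $k=0$, both equal $v_i(q_i)$.

### A.3. Limit stages

We describe the first stage of a configuration by a curve. Raise a price $b$ from $0$ to $1$, and let $q_j$ be the measure of bidder $j$'s quantiles whose bids have been passed. At a price with atoms, pass them one at a time in increasing order of priority. Put $x_j=v_j(q_j)$. Parametrize the curve by a time $s\in[0,1]$ proportional to $b+\sum_j(q_j+x_j)$. All coordinates are then nondecreasing and $(2n+1)$-Lipschitz.

If $j$ wins with the quantile passed at time $s$, the next caps are almost surely $q_{-j}(s)$. We write

$$g_j=\dot q_j/q_j,\qquad G=\prod_jq_j,\qquad G_i=\prod_{j\ne i}q_j.$$

Bidder $i$ is *active* on the support of $dq_i$ and *idle* elsewhere. Let $J=(s_0,1]$ be the set where $G>0$, and let $s_1$ be the first time with $q(s_1)=q(1)$.

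**Lemma A.2.** *Consider configurations on $S$ with $k\ge1$, caps tending to $\bar q\in(0,1]^S$, and errors tending to zero. Along a subsequence, the curves converge uniformly and the top costs converge. For the limit curve there are locally Lipschitz functions $c_i$ on $J$ such that $c_i(1)$ is the limiting top cost and:*

*(P1) $0\le c_i\le x_i$, and $c_i=b$ whenever $i$ is active. Moreover, $b(s_0)=0$.*

*(P2) If $c_i(s)>b(s)$, then $s<1$ and $b$ is constant near $s$.*

*(P3) Almost everywhere on $J$,*

$$\sum_{j\ne i}\big(\underline C_i(S-j,q_{-j})-c_i\big)g_j\ \le\ \dot c_i\ \le\ \sum_{j\ne i}\big(\overline C_i(S-j,q_{-j})-c_i\big)g_j.$$

We call $(b,q,c)$ a *limit stage* at $\bar q$.

*Proof.* In each configuration, let $C_i(x\mid j,p)$ be the cost after the announcement $(j,p)$. Define $M_i(x)=G_i(1)C_i(x)$ and

$$I_i(x,s)=\sum_{j\ne i}\int_s^1C_i(x\mid j,b(u))\prod_{l\ne i,j}q_l(u)\,dq_j(u),\qquad K_i(x,s)=b(s)G_i(s)+I_i(x,s).$$

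Each bid $a\in A$ of bidder $i$ corresponds to a time $s$ with $b(s)=a$. By Bellman's equation, $M_i(x)$ is the infimum of $K_i(x,s)$ over these times. In particular, $M_i\le K_i(\cdot,s)$ at active times. Also, $\int[K_i(x_i(s),s)-M_i(x_i(s))]\,dq_i(s)$ is at most the error.

All these functions are uniformly Lipschitz, so we pass to a subsequence on which they converge uniformly. Active times of the limit are limits of active times. In the limit, therefore,

$$M_i(x)\le K_i(x,s)\ \text{ for all }x,\ \text{ with equality at }x=x_i(s),\quad\text{if }i\text{ is active at }s. \tag{A.1}$$

Define $\gamma_i(s)=M_i(x_i(s))-I_i(x_i(s),s)$ and $c_i=\gamma_i/G_i$.

*(P1).* By (A.1), $c_i=b$ at active times. Applying (A.1) at the last active time up to $s$ gives $\gamma_i(s)\ge0$. The bid zero gives $M_i(x)\le I_i(x,0)\le xG_i(s)+I_i(x,s)$, so $c_i\le x_i$. A bidder with $q_j(s_0)=0$ is active arbitrarily soon after $s_0$, and there $b=c_j\le x_j$. Hence $b(s_0)=0$.

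*(P2).* Suppose $s<1$ and $b(u)>b(s)$ for all $u>s$. As the mesh vanishes, bids corresponding to times in $(s,u)$ become available. Letting $u\downarrow s$ gives $M_i\le K_i(\cdot,s)$, that is, $c_i(s)\le b(s)$. Also $c_i(1)\le1=b(1)$. So $b$ has right derivative zero throughout the open set $\{c_i>b\}$ and is locally constant there.

*(P3).* Fix $s<s'$ in $J$ and put $x=x_i(s)$, $x'=x_i(s')$, and $H(y)=M_i(y)-I_i(y,s')$. Then

$$\gamma_i(s')-\gamma_i(s)=I_i(x,s)-I_i(x,s')+H(x')-H(x).$$

For $u\in[s,s']$, the function $K_i(\cdot,u)-I_i(\cdot,s')$ has Lipschitz constant at most $G_i(s')-G_i(s)$. If $x'>x$, apply (A.1) at the first and last active times in $[s,s']$. This gives two such functions that lie above $H$ and touch it at $x$ and at $x'$. Hence $|H(x')-H(x)|=O((s'-s)^2)$, and $\gamma_i$ is Lipschitz.

It remains to bound $I_i(x,s)-I_i(x,s')$. For $\eta>0$, let $C_i^\eta(S-j,q')$ be the supremum of the top cost over configurations with error below $\eta$ and caps at distance less than $\eta$ from $q'$. This function is lower semicontinuous, and it decreases to $\overline C_i$ as $\eta\downarrow0$.

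By Markov's inequality, announcements leading to an error of at least $\eta$ have vanishing probability. Their weight in $I_i$ on $[s,s']$ also vanishes, because $q_i$ is bounded away from zero there. For the other announcements, the integrand at time $u$ is eventually at most $C_i^\eta(S-j,q_{-j}(u))+(x'-x)+\eta$.

The derivatives $\dot q_j$ converge weak* in $L^\infty$. Passing to the limit and then letting $\eta\downarrow0$ gives

$$I_i(x,s)-I_i(x,s')\le\int_s^{s'}G_i\sum_{j\ne i}\big(\overline C_i(S-j,q_{-j})+x'-x\big)g_j\,du.$$

The lower bound with $\underline C_i$ follows in the same way. Differentiating at Lebesgue points and using $\dot G_i=G_i\sum_{j\ne i}g_j$ gives (P3). ∎

Below, statements about derivatives hold almost everywhere. We use repeatedly that two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

## Appendix B. Symmetric Priors

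Assume (S), and consider any state, diagonal or not. A bidder is *strongest* if her cap equals $m=\max_jq_j$, and *weakest* if her cap is minimal. Let $Y^i$ be the $k$-th highest value among the bidders other than $i$. For a strongest $\ell$ and a weakest $w$, define

$$\Psi=\mathbb E Y^\ell,\qquad R=v(m)-\Psi,\qquad L=\mathbb E\,(v(q_w)-Y^w)^+.$$

For $k=0$, set $\Psi=v(m)$ and $R=L=0$. A superscript $j$ on $\Psi$, $R$, or $L$ denotes its value at $(S-j,q_{-j})$. Let $\Theta=\min_j\Psi^j$.

**Lemma B.1.** *Let $k\ge1$.*

*(a) $\Psi$ and $\Theta$ are continuous and nondecreasing in $q$, with $0<\Psi<\Theta$. For all $j$, we have $R-R^j\ge\Theta-\Psi$.*

*(b) Along a limit stage, for each strongest $\ell$,*

$$\dot\Psi=\sum_{j\ne\ell}(R-R^j-\alpha_j)g_j,\qquad \dot R=\dot x_\ell-\dot\Psi,$$

*where $\alpha_j\ge0$. If $k=1$ and $j$ is not strongest, then $\alpha_j>0$.*

*(c) For each weakest $w$, we have $\dot L\le\dot x_w+\sum_{j\ne w}(L^j-L)g_j$, and $L^j\le L$ for $j\ne w$.*

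*Proof.* (a) Continuity and monotonicity follow from $\Psi=\min_i\mathbb EY^i$. For $k=1$, the inequality $\Psi<\Psi^j=v(\max q_{-j})$ is immediate.

For $k\ge2$ and $j\ne\ell$, the variable $Y^\ell$ is at most the $(k-1)$-th highest value outside $\{\ell,j\}$, strictly so if $j$ has the lowest value. Thus $\Psi<\Psi^j$. Moreover, $\Psi^\ell=\Psi^{\ell'}$ for a strongest bidder $\ell'$ in $S-\ell$. Finally, $R-R^j\ge\Psi^j-\Psi$, with equality for $j\ne\ell$.

(b) The mean of a continuous function $X$ over a box satisfies $q_j\partial_j\mathbb EX=\mathbb E[X\mid r_j=q_j]-\mathbb EX$. Apply this to $Y^\ell$ and set $\alpha_j=\Psi^j-\mathbb E[Y^\ell\mid r_j=q_j]$. The comparison in (a) gives $\alpha_j\ge0$. If $k=1$ and $q_j<m$, then $Y^\ell<v(m)$ almost surely given $r_j=q_j$.

(c) Apply the same identity to $X=(x_w-Y^w)^+$. Since $x_j\ge x_w$, we have $\mathbb E[X\mid r_j=q_j]=L^j$. Also, $X$ is nonincreasing in $r_j$ and 1-Lipschitz in $x_w$. ∎

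**Proposition B.1.** *At every state and for every bidder $i$,*

$$L\le v(q_i)-\overline C_i\le v(q_i)-\underline C_i\le R.$$

*If a limit stage has $x_i(1)-c_i(1)=R$ for some $i$, then its caps are diagonal throughout $J$ and $b=\Psi$ on $(s_0,s_1]$. In particular, the last inequality is strict at non-diagonal states with $k\ge1$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Fix a limit stage. Put $U_i=x_i-c_i$ and $u_{ij}=x_i-\underline C_i(S-j,q_{-j})\le R^j$. By (P3) and the induction hypothesis,

$$\sum_{j\ne i}(L^j-U_i)g_j\ \le\ \dot U_i-\dot x_i\ \le\ \sum_{j\ne i}(u_{ij}-U_i)g_j. \tag{B.1}$$

*Step 1: the lower bound.* Let $V_i=x_i-\min\{c_i,b\}$ and $V=\min_iV_i$. We claim that $\dot V\ge\dot L$ wherever $V<L$.

If a weakest bidder $w$ is active, then $V=x_w-b=U_w$. The claim follows from (B.1) and Lemma B.1(c).

Otherwise, $\dot L\le\sum_j(L^j-L)g_j$, and every term of this sum is nonpositive. Let $i$ attain $V$. If $c_i>b$, then $V_i$ is locally constant by (P1) and (P2), so $\dot V=0\ge\dot L$. If $c_i\le b$, then $\dot V=\dot U_i\ge\sum_{j\ne i}(L^j-L)g_j\ge\dot L$.

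Since $V\ge0$ and $L\to0$ as $s\downarrow s_0$, we get $V\ge L$ on $J$. At $s=1$, this says $U_i\ge L$ for all $i$.

*Step 2: ties.* Call $(s,\ell)$ a *violation* if $b(s)<\Theta(s)$, bidder $\ell$ is strongest at $s$, and $c_\ell>b$ on some interval $(s,s+\eta)$. We show that there is none. It follows that $c_\ell\le b$ for every strongest $\ell$ wherever $b<\Theta$.

Suppose there is a violation at $s$. By (P2), $b$ equals a constant $p$ on a maximal interval $[s,\bar s]$, and $c_i(\bar s)\le p$ for all $i$. On this interval $\Theta>p$, and (B.1) gives, for every bidder $i$,

$$\frac{d}{du}\big[(c_i-p)G_i\big]\ge G_i\sum_{j\ne i}(x_i-R^j-p)g_j. \tag{B.2}$$

By Lemma B.1(a), the coefficients $x_i-R^j-p$ are positive at, and hence near, any time at which $i$ is strongest.

Let $s^*$ be the supremum of the violation times in $[s,\bar s)$. It is attained. Otherwise some $\ell$ has violations at times increasing to $s^*$. She is then strongest at $s^*$, and (B.2) gives $c_\ell(s^*)>p$. So $s^*<\bar s$, and $s^*$ is a violation time after all.

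Let $(s^*,\ell)$ be a violation. Just after $s^*$, bidder $\ell$ is idle and, by maximality, not strongest. So $m>m(s^*)$ there. Choose $i\ne\ell$ who is strongest at a sequence of times decreasing to $s^*$. Then $i$ is strongest and active at $s^*$, so $c_i(s^*)=p$. Let $u$ be the last time in $[s^*,\bar s]$ with $q_{-i}(u)=q_{-i}(s^*)$.

If $u=\bar s$, inequality (B.2) for $\ell$ contains only the term $g_i$ on $[s^*,\bar s]$. Its coefficient is constant and positive. Hence $c_\ell(\bar s)>p$, a contradiction.

If $u<\bar s$, then $c_i(u)=p$ by (P3), bidder $i$ is strongest at $u$, and $G_i$ exceeds $G_i(u)$ just after $u$. By (B.2), $c_i>p$ just after $u$. She is also strongest at some of these times. This holds by her choice if $u=s^*$, and because she is the only strongest bidder at $u$ if $u>s^*$. We have found a later violation, again a contradiction.

*Step 3: the upper bound.* Let $Z=\max_iU_i-R$. Consider a time with $Z>\Psi-\Theta$, and let $i$ attain the maximum. Then $i$ is strongest or idle. Indeed, if she is active, then $Z\le\Psi-b$, so $b<\Theta$. Step 2 gives $U_\ell\ge x_\ell-b$ for a strongest $\ell$, and $U_i=x_i-b\ge U_\ell$ forces $x_i=x_\ell$.

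Choose a strongest $\ell$, with $\ell=i$ if possible. By (B.1) and Lemma B.1(b),

$$\dot Z+Z\sum_{j\ne\ell}g_j\ \le\ -\sum_{j\ne i,\ell}(R^j-u_{ij}+\alpha_j)g_j-\mathbf 1_{i\ne\ell}\,(Z+R-u_{i\ell})g_\ell. \tag{B.3}$$

The coefficients in the sum on the right are nonnegative. For $i\ne\ell$, we have $Z+R-u_{i\ell}\ge Z+\Theta-\Psi>0$. Thus $ZG/m$ is nonincreasing on every interval where $Z>\Psi-\Theta$. It tends to zero as $s\downarrow s_0$, so $Z\le0$ on $J$. This proves the upper bound.

The same monotonicity prevents $Z$ from rising to zero from below. Assume from now on that $Z(1)=0$. Then $Z\equiv0$, and every term on the right of (B.3) vanishes. This has two consequences.

- (E1) If $\dot m>0$, then $i=\ell$ and $b=c_\ell=\Psi$. By continuity, $b=\Psi$ on the support of $dm$ in $J$.
- (E2) Let $j\ne\ell$ and $g_j>0$. If $k=1$, then $j$ is strongest. If $k\ge2$, then $q_{-j}$ is diagonal, by the induction hypothesis.

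*Step 4: only strongest bidders have $g_j>0$.* For $k=1$ this is (E2). Let $k\ge2$, so that $n\ge3$. Suppose that $g_j(s)>0$ and $q_j(s)<m(s)$ at a time where (E2) holds. Then all other caps equal $m(s)$. Let $[u,s]$ be the maximal interval in $[s_0,s]$ on which $q_{-j}$ is constant.

If $u>s_0$, then $j$ is the only weakest bidder just before $u$. By (E2), at almost every such time only $j$ and one strongest bidder can have a positive growth rate. The second-largest cap is therefore constant there and equal to $m(u)$. Hence $m$ is constant, and so is $q_{-j}$. This contradicts the choice of $u$.

If $u=s_0$, then $q_j(s_0)=0$, and $c_j$ is constant on $(s_0,s]$ by (P3). By (P1), $b(s)=c_j(s)=0$. But $Z\le0$ gives $c_\ell(s)\ge\Psi>0$ for a strongest $\ell$, contradicting Step 2.

*Step 5: no bidder falls behind.* By Step 4, a bidder with $q_j(s_0)=0$ is strongest at times arbitrarily close to $s_0$. So $m(s_0)=0$, and the same holds for every bidder. Also, $\Psi$ is constant on each gap in the support of $dm$. Since $b$ is monotone, (E1) gives $b=\Psi$ on $(s_0,s_1]$.

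Suppose that $i$ is not strongest at some time, and let $s$ be the last earlier time at which she was. Just after $s$, her cap is constant and $m>m(s)$. Step 2 and $Z\le0$ give $c_i(s)=\Psi(s)$, so $R-U_i$ vanishes at $s$. Just after $s$, (B.1) and Lemma B.1 yield

$$\dot c_i-\dot\Psi\ \ge\ (R-R^\ell)g_\ell-(R-U_i)\sum_jg_j\ \ge\ \big(\Theta-\Psi-n(R-U_i)\big)\frac{\dot m}{m}.$$

The last bracket is positive near $s$. So $c_i>\Psi=b$ just after $s$, and $(s,i)$ is a violation. This contradicts Step 2, so the caps are diagonal throughout. ∎

At a diagonal state, $L=R$. Every limit stage there is thus diagonal, with $b=\Psi$ on $(s_0,s_1]$ and top costs $\Psi(\bar q)$.

Write $\Psi_k(r)$ for $\Psi$ at the diagonal state with cap $r$ and $k$ units. Conditioning on the highest rival quantile gives

$$r^{n-1}\Psi_k(r)=\int_0^r\Psi_{k-1}(y)\,d(y^{n-1}).$$

This is the integrated form of (1). By induction, the unique solution is $\varphi_j=\Psi_k^{-1}$ with $B_S=\Psi_k$, and every limit stage follows it.

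## Appendix C. One More Bidder than Units

**Proposition C.1.** *Assume (O). Every state with $k\ge1$ has exactly one solution, and every limit stage satisfies $q=\varphi(b)$ on $(s_0,s_1]$. At every state, $\underline C_i=\overline C_i=B_S$. The function $B_S$ is positive, continuous, and nondecreasing.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial.

*Step 1: every limit stage gives a solution.* Put $f_j=B_{S-j}(q_{-j})$, which is positive, continuous, and nondecreasing on $J$. By (P3), $\dot c_i=\sum_{j\ne i}(f_j-c_i)g_j$. Define

$$D_i=G\,(c_i-b),\qquad \lambda_j=G\,(f_j-b)g_j,\qquad \lambda=\sum_j\lambda_j-G\dot b.$$

Since $(c_i-b)g_i=0$, we have $\dot D_i=\lambda-\lambda_i$. Where $D_i\ne0$ we have $\lambda_i=0$, and where $D_i=0$ we have $\lambda_i=\lambda$. With $z$ denoting the number of vanishing $D_i$, this gives

$$\dot D_i=\lambda\,\mathbf 1_{D_i\ne0},\qquad (z-1)\lambda=G\dot b. \tag{C.1}$$

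The spread $\max_iD_i-\min_iD_i$ tends to zero as $s\downarrow s_0$. By (C.1), its derivative can be positive only in two cases: $\lambda>0$ with $\min D=0<\max D$, or $\lambda<0$ with $\min D<0=\max D$. Both force $z=1$, the first because $\dot b=0$ by (P2). So, for some $j$, one of the following holds:

- (+) $f_j>b$, and $D_i>0$ for all $i\ne j$;
- (−) $f_j<b$, and $D_i<0$ for all $i\ne j$.

Each condition persists until $s=1$. While it holds, all $i\ne j$ are idle, $f_j$ is constant, and $\dot D_i=\lambda_j-G\dot b$. Under (+), $b$ is constant and $\dot D_i\ge0$. Under (−), $\dot D_i\le0$. By (P2), condition (+) therefore never occurs.

Let $s^*$ be the infimum of the times in $(s_0,s_1]$ where (−) holds, with $s^*=s_1$ if there are none. If $s^*=s_0$, persistence makes some $f_j$ a positive constant below $b$ on $J$, contradicting $b(s_0)=0$. So $s^*>s_0$, and all $D_i$ coincide on $(s_0,s^*]$.

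Their common value is zero. Where it is nonzero, all bidders are idle and $b$ strictly increases. A positive value is thus excluded by (P2). A negative value would persist, because $\dot D_i=-G\dot b$, and yet some bidder is active at $s_1$. Now (C.1) gives

$$(n-1)(f_j-b)g_j=\dot b\qquad\text{on }(s_0,s^*]\text{ for all }j. \tag{C.2}$$

Next, $f_j>b$ on $(s_0,s^*]$. Suppose instead that $f_j(u)\le b(u)=p$. By (C.2), the nonnegative function $(p-b)q_j^{n-1}$ is nondecreasing on $(s_0,u]$. It vanishes at $u$, so $b=p>0$ on this interval, contradicting $b(s_0)=0$.

Hence (−) fails near $s^*$, and $s^*=s_1$. By (C.2) and the parametrization, $b$ is strictly increasing on $(s_0,s_1]$. As a function of $b$, the curve $q$ is a solution with $B=b(s_1)$. After $s_1$, every $c_i$ stays at $B$. Since limit stages exist, so do solutions.

*Step 2: comparison.* Let $(B,\varphi)$ and $(\tilde B,\tilde\varphi)$ be solutions at caps $q\le\tilde q$. Let $\tilde\beta_j$ be the extended inverse of $\tilde\varphi_j$, and define

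$$\psi(p)=\max_j\tilde\beta_j(\varphi_j(p)),\qquad 0<p\le B.$$

Some $\tilde\varphi_j(0+)$ is zero, so $\psi$ is positive and locally Lipschitz. We have $\tilde\varphi(\psi(p))\ge\varphi(p)$, with equality in each maximizing coordinate $j$. Write $f_j=B_{S-j}(\varphi_{-j}(p))$. Equation (1) and the monotonicity of $B_{S-j}$ give

$$\psi'=\frac{B_{S-j}(\tilde\varphi_{-j}(\psi))-\psi}{f_j-p},\qquad\text{hence}\qquad(\psi-p)'\ge-\frac{\psi-p}{f_j-p}. \tag{C.3}$$

So $\psi-p$ increases wherever it is negative. Since $\psi-p>-p$, it is never negative. Therefore $\tilde B\ge\psi(B)\ge B$. The top bid is thus unique and nondecreasing in the caps.

If $q=\tilde q$, then $\psi(B)=B$. By (C.3) and Gronwall's inequality, a positive value of $\psi-p$ would stay positive up to $B$. So $\psi(p)=p$ and $\tilde\varphi\ge\varphi$. By symmetry, the solutions agree.

Step 1 now shows that $\underline C_i=\overline C_i=B_S$. This function is both lower and upper semicontinuous. ∎

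## Appendix D. Proof of the Main Theorem

We first record two consequences of Appendices B and C. Throughout, (S) or (O) holds.

**Lemma D.1.** *Consider configurations with vanishing errors whose caps tend to an admissible $q$, with $k\ge1$. The first bid of each quantile $r\in(0,q_j)$ tends to $\beta_j(r;q)$. After announcements whose prices tend to $p>0$, the remaining caps tend to the corresponding coordinates of $\varphi(\min\{p,B\})$. Both limits are jointly continuous in their argument and the admissible state.*

*Proof.* Every limit curve has $b=0$ up to $s_0$, follows the strictly increasing solution up to $s_1$, and has constant caps afterwards. This gives both limits. For continuity, take admissible $q^\nu\to q$ and approximate each solution by a configuration with small error. These configurations approach the solution at $q$, so the solutions do too. The top bid is continuous by Appendices B and C. ∎

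The *error at a history* is the error of the sorted continuation there.

**Lemma D.2.** *Consider profiles and histories $h^\nu$ with remaining bidders $S\ni i$ and $k\ge1$. Suppose that $q(h^\nu)$ tends to an admissible $q$, that the errors at $h^\nu$ vanish, and that $\mathbb E[d_i(h')\mid h^\nu]\to0$ for the next history $h'$. Then $d_i(h^\nu)\to0$. Moreover, bidder $i$'s bid minus $\beta_i(r_i;q)$ tends to zero in probability, conditional on $h^\nu$.*

*Proof.* If $i$ bids $a$, draw a rank $\tilde r$ uniformly from $[Q_i(a-\mid h^\nu),Q_i(a\mid h^\nu)]$. Given $h^\nu$, this rank is uniform on $(0,q_i(h^\nu))$, and the sorted strategy bids $a$ at $\tilde r$. Define

$$d(y)=\mu\big(E_i(h^\nu)\cap\{\tilde r\le y<r_i\}\big).$$

This function is 1-Lipschitz. We have $d_i(h^\nu)=d(q_i(h^\nu))$, and $d_i(h')=d(q_i(h'))$ when $i$ loses.

Fix any open subinterval of $(\varphi_i(0+),q_i)$. By Lemma D.1, the probability that $i$ loses with $q_i(h')$ in this interval stays bounded away from zero. Hence $d\to0$ uniformly on $[\varphi_i(0+),q_i]$, and $d_i(h^\nu)\to0$.

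For $y\le q_i(h^\nu)$, the event $\{\tilde r\le y\}$ has measure $y$ in $E_i(h^\nu)$, and $\{r_i\le y\}$ has measure at most $y$. So $\{r_i\le y<\tilde r\}$ has measure at most $d(y)$ there. Thus $r_i$ and $\tilde r$ lie on the same side of each $y\in[\varphi_i(0+),q_i)$ with probability tending to one.

The function $\beta_i(\cdot\,;q)$ is continuous, and constant on either side of this interval. Therefore $\beta_i(\tilde r;q)-\beta_i(r_i;q)\to0$ in probability, and Lemma D.1 completes the proof. ∎

### D.1. Proof of Theorem 4.1

*(a)* Appendices B and C give existence and uniqueness of solutions, and $\sigma^*$ is Borel by Lemma D.1. We show by induction on $k$ that $\sigma_i^*$ is optimal against $\sigma^*_{-i}$ for every quantile and that $C_i(v_i(q_i))=B_S(q)$. This is trivial for $k=0$.

Let $k\ge1$. By (1), the cost of bidding $a\in(0,B]$ with value $x$ and continuing optimally has derivative equal to a positive multiple of

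$$\sum_{j\ne i}\big[B_{S-j}(\varphi_{-j}(a))-C_i(x\mid j,a)\big]\frac{\varphi_j'(a)}{\varphi_j(a)}.$$

By the induction hypothesis, each bracket vanishes at $x=v_i(\varphi_i(a))$, and it is nonincreasing in $x$. So the cost weakly falls up to the prescribed bid and weakly rises after it.

A bid above $B$ only raises the payment. The bid zero costs at least the limit as $a\downarrow0$, with equality if some rival has $\varphi_j(0+)=0$. This is the case whenever a positive quantile of $i$ is told to bid zero. The prescribed bid is therefore optimal. The quantile $q_i$ wins surely at price $B$, which completes the induction.

*(b)* Let $\sigma^\nu$ be profiles whose utility losses and meshes tend to zero. It suffices to show that their bids and winners converge in probability to those of $\sigma^*$. At every stage, the error at the current history tends to zero in expectation. We apply Lemmas D.1 and D.2 along almost surely convergent subsequences.

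First, play the sorted profiles. Under $\sigma^*$, almost surely all remaining quantiles lie strictly between zero and their caps, and the highest bid is positive and untied. By Lemma D.1, convergence of the state thus implies convergence of the bids, the winner, and the next state. By induction over the stages, all of them converge to those of $\sigma^*$.

Second, the history has the same law under $\sigma^\nu$ as under its sorted version. By Lemma A.1, $d_i$ tends to zero at the terminal history. Applying Lemma D.2 backwards through the stages shows that $d_i$ tends to zero in probability at every stage. Together with the continuity of $\beta_i$, it also shows that each bid under $\sigma^\nu$ differs from $\beta_i(r_i;\tilde q(h))$ by a term that vanishes in probability. Here $\tilde q(h)$ is the admissible state nearest to $q(h)$.

Third, play the original profiles. If the state converges to that of $\sigma^*$, the preceding paragraph shows that the bids converge. The winner and the price then converge as before, and Lemma D.1 gives convergence of the next state. Induction over the stages proves (b).

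*(c)* A Nash equilibrium of $\Gamma$ satisfies the hypothesis of (b) for every $\delta>0$. ∎
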